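\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pv}{\mathsf{p}}

\begin{document}

\title{Identification of criticality in dense excitatory networks:\\ a rate-optimal marker from a single neurone,\\ and the sample size at which the power law test fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether avalanche data can locate the critical point of a non-driven, purely excitatory network of $N$ neurones within its scaling window $|R_0-1|=O(N^{-1/2})$. For equal weights and linear activation, we show that the Clauset--Shalizi--Newman power law test, truncated at a multiple of $N$, cannot do so. It rejects the critical network once the number $n$ of avalanches is much larger than $N^{5/6}(\log N)^{-5/3}$. This threshold is sharp, and certain subcritical and supercritical networks survive the test for longer. We then show that a ratio of three binomial moments of the spike count per avalanche does locate the critical point. It converges to a universal, strictly decreasing function of the position in the window, with critical value $\frac12+\frac{\pi^2}{24\log^22}$. This holds for all dense, well connected networks with bounded weights, for smooth activation functions lying below their tangent at zero, and for any set of recorded neurones, even a single one. Spikes must be assigned to their avalanches, but the weights, the activation function and $N$ need not be known. The marker requires $n\gg\sqrt N$. For $n$ up to order $N^{3/2}$, no method has a better rate, even with a complete record of a network whose wiring is known.
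\end{abstract}

\section*{Introduction}

Since the experiments of Beggs and Plenz~\cite{bp}, the main evidence for critical dynamics in neural tissue has been a power law in the sizes of avalanches. It is now usual to assess this evidence with the test of Clauset, Shalizi and Newman~\cite{clauset}, see for example~\cite{klaus}. Taylor, Hartley, Simon, Kiss and Berthouze~\cite{taylor} questioned this practice. In a fully connected network of 800 neurones tuned to its critical point, they found that $10^5$ avalanches passed the test whereas $10^6$ did not. The same happens under weak drive~\cite{hartley}. They concluded that other markers are needed, and stressed that recordings cover only a very small part of the system.

The existing theory does not settle these issues. For equal weights the model is the SIS epidemic. Dolgoarshinnykh and Lalley~\cite{dl} showed that its scaling window has width $N^{-1/2}$ and that large outbreak sizes are Ornstein--Uhlenbeck passage times, and Kessler~\cite{kessler} obtained the critical size distribution. Mathematical work on the method of~\cite{clauset} has concentrated on the selected range and the fitted exponent~\cite{drees,bhatt,wang}, and its use with a truncation has been examined numerically~\cite{deluca}. Levina and Priesemann~\cite{levina} described how size distributions scale under sub-sampling. Wilting and Priesemann~\cite{wilting} recovered a branching ratio from the temporal correlations of very few units. Their method assumes a driven process with a linear conditional mean. In the scaling window, however, the nonlinear effect of saturation is as large as $R_0-1$ itself.

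We consider three questions, all in the limit of large $N$ and within the scaling window.
\begin{enumerate}
\item How many avalanches does it take for the power law test to reject a critical network? Is there a sample size at which the test keeps the critical network and rejects its neighbours?
\item Is there a marker of criticality that needs no knowledge of the size, weights or nonlinearity of the network, and that survives sub-sampling?
\item How accurately can any method locate the critical point?
\end{enumerate}

Theorem~\ref{thm:test} answers the first question for the model of~\cite{taylor}. The threshold is $N^{5/6}(\log N)^{-5/3}$, and there is no such sample size. Our main result, Theorem~\ref{thm:marker}, answers the second for dense networks with heterogeneous weights. If $Y_i$ is the number of recorded spikes in the $i$th avalanche, the marker is
\begin{equation}\label{eq:marker}
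\widehat U=\frac{B_1B_3}{B_2^2},\qquad B_j=\sum_{i=1}^n\binom{Y_i}{j}.
\end{equation}
It comes with a standard error computed from the same counts. For $\sqrt N\ll n\ll N^{3/2}$ this gives an asymptotically exact test of $R_0=1$ that detects deviations much larger than $N^{-1/4}n^{-1/2}$. Theorem~\ref{thm:lower} shows that this rate is the best possible. Up to a constant factor, one neurone therefore locates the network in its window as accurately as all of them together.

Moment ratios are a classical tool of finite size scaling~\cite{binder}, including for avalanches~\cite{pruessner}, and the removal of counting noise by factorial moments is familiar from particle physics~\cite{bialas}. What we add is a proof that this ratio is universal over the networks considered, that it determines the position in the window, and that its rate is optimal.

\section*{The stochastic model}

We use the excitatory model of~\cite{taylor} without external input. The state is a vector $a\in\{0,1\}^N$, with $a_i=1$ if neurone $i$ is active. Let $K=(w_{ij}/N)$. An active neurone becomes quiescent at rate 1, and a quiescent neurone $i$ fires, becoming active, at rate $f((Ka)_i)$. Let $R_0$ be the spectral radius of $K$. We fix $f$, an integer $r$ and a constant $C_0$, and assume the following.
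\begin{enumerate}
\item[(A1)] $f\in C^3[0,\infty)$, $f(0)=0$, $f'(0)=1$, and $0<f(s)\le s$ for $s>0$.
\item[(A2)] $0\le w_{ij}\le C_0$, and every entry of $K^r$ is at least $1/(C_0N)$.
\item[(A3)] $|R_0-1|\le C_0N^{-1/2}$.
\end{enumerate}
The unit recovery rate and $f'(0)=1$ are choices of units. The identity and $\tanh$ satisfy (A1). Assumption (A2) allows asymmetric weights and missing connections. For example, it holds with high probability for a directed random graph with a fixed connection probability. The network is \emph{critical} if $R_0=1$.

Limits are taken as $N\to\infty$, with $K$ and $n$ depending on $N$. The letters $c,C$ denote positive constants independent of $N$ and $n$, and $\asymp$ means equality up to such constants.

\subsection*{Avalanches and the scaling window}

An avalanche begins when a uniformly chosen neurone fires in the quiescent network, and ends when the network is quiescent again. Its size $S$ is the number of firings, including the first. Different avalanches are independent.

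Let $u$ and $v$ be the positive left and right eigenvectors of $K$ for $R_0$, and put $\gamma=1-f''(0)/2\ge1$. We normalise the eigenvectors, and define an effective size $\xi$ and a position $\theta$ in the window, by
\begin{equation}\label{eq:theta}
\sum_iu_iv_i=1,\qquad \sum_iu_i^2v_i=\gamma\sum_iu_iv_i^2=\xi^{-1/2},\qquad \theta=(R_0-1)\sqrt\xi .
\end{equation}
All entries of $K^r$ are of order $1/N$. Hence $u_i\asymp v_i\asymp N^{-1/2}$, $\xi\asymp N$, and $\theta$ is bounded. The \emph{equal-weight network}, which is the one analysed in~\cite{taylor}, has $w_{ij}=R_0$ and $f(s)=s$, so that $\xi=N$.

\subsection*{The size distribution for equal weights}

Fix $b>0$ and let $L=\lfloor bN\rfloor$. The infinite critical network has the size distribution
\begin{equation}\label{eq:p}
p(x)=\frac{4^{-x}}{2x-1}\binom{2x}{x}=\frac{1}{\sqrt{4\pi x^3}}\Big(1+\frac3{8x}+O(x^{-2})\Big).
\end{equation}
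Define $\Phi_N$ by $\Pp(S=x)=2\,\Pp(S=1)\,p(x)\Phi_N(x)$. With $\mathbf e$ a standard Brownian excursion, let
\[
\phi_\theta(y)=e^{y/2}\,\E\exp\Big(-\frac y4\int_0^1\big(\sqrt{2y}\,\mathbf e(t)-\theta\big)^2dt\Big).
\]
The excursion is the norm of a three-dimensional Brownian bridge, so L\'evy's formula~\cite{ry} gives $\phi_0(y)=e^{y/2}(y/\sinh y)^{3/2}$. This is Kessler's solution. We need it in the following uniform form.

\begin{proposition}\label{prop:llt}
In the equal-weight network under (A3), uniformly for $1\le x\le L$,
\[
|\Phi_N(x)-1|\le Cx/N\qquad\text{and}\qquad \Phi_N(x)-\phi_\theta(x/N)\to0 .
\]
The function $\phi_\theta$ is not a multiple of a power of $y$ on any interval.
\end{proposition}

\begin{proof}
With $i$ neurones active, the odds that the next event is a firing are $\rho_i=R_0(1-i/N)_+$. An avalanche of size $x$ is a path from 1 that first reaches 0 at step $2x-1$. Pair each step $i\to i+1$ with the next step $i+1\to i$. This shows that $\Phi_N(x)$ is the average, over all such paths, of the product over upward steps of
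\[
r_i=\frac{4\rho_i}{(1+\rho_i)(1+\rho_{i+1})}=\Big[1-\Big(\frac{1-\rho_i}{1+\rho_i}\Big)^2\Big]\frac{1+\rho_i}{1+\rho_{i+1}}\ge0 .
\]
We have $1-C(N^{-1}+i^2N^{-2})\le r_i\le1+C/N$. The maximum of a uniformly chosen path has second moment $O(x)$~\cite{fo}, which gives the first bound. For $i=O(\sqrt N)$,
\[
\log r_i=\frac1{2N}-\frac{(i/\sqrt N-\theta)^2}{4N}+o(N^{-1}).
\]
The path, with time divided by $2x$ and height by $\sqrt{2x}$, converges in law to $\mathbf e$~\cite{kaigh}. By the pairing, the sum of these terms over upward steps is asymptotically half their sum over all steps. Bounded convergence gives the limit along any subsequence on which $\theta$ converges and $x/N\to y>0$. The first bound covers $y=0$.

Finally, $\phi_\theta$ is analytic on $(0,\infty)$ and $\phi_\theta(0+)=1$. If it were a multiple of a power on an interval, it would therefore be identically 1. But
\[
\phi_\theta(y)=1+\Big(\frac12-\frac{\theta^2}4\Big)y+\frac{\theta}{\sqrt2}\Big(\E\int_0^1\mathbf e\Big)y^{3/2}+O(y^2),
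\]
and the two coefficients never vanish together.
\end{proof}

\section*{The power law test in the scaling window}

As in~\cite{taylor}, where $b=9/10$, avalanches larger than $L$ are discarded. In this section $n$ is the number that remain, and $Z(x)$ is the number of those with size at least $x$. Let $Q_{z,\tau}(x)$ be the probability of $[x,\infty)$ under the law proportional to $j^{-\tau}$ on $\{z,\dots,L\}$, where $\tau\in\mathbb R$. The procedure of~\cite{clauset} is as follows.
\begin{itemize}
\item For each candidate lower bound $z$, fit $\tau_z$ to the sizes in $[z,L]$ by maximum likelihood, and compute $D_z(Z)=\sup_{x\ge z}|Z(x)/Z(z)-Q_{z,\tau_z}(x)|$.
\item Select a candidate $\hat z$ minimising $D_z(Z)$. Let $\hat\tau$ be its exponent and $\widehat D$ the minimum.
\item Put $\widetilde Z(x)=Z(x)$ for $x\le\hat z$ and $\widetilde Z(x)=Z(\hat z)Q_{\hat z,\hat\tau}(x)$ for $x\ge\hat z$. Draw $n$ synthetic sizes with tail function $\widetilde Z/n$, and repeat the first two steps on them to obtain $\widehat D^*$.
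\item The p-value $\pv$ is the conditional probability, given the data, that $\widehat D^*\ge\widehat D$.
\end{itemize}
The candidates are the observed values $z\le L/2$ other than the largest observed value. Some restriction of this kind is needed, since a range of two integers is always fitted exactly.

The outcome is governed by the net mass that the finite size adds below $L$,
\[
\kappa_N(\theta)=\sqrt N\sum_{x\le L}p(x)\big(\Phi_N(x)-1\big).
\]

\begin{theorem}\label{thm:test}
Consider the equal-weight network under (A3), let $n\to\infty$, and put
\[
n_c=N^{5/6}\big(1+|\kappa_N(\theta)|\log N\big)^{-5/3}.
\]
\begin{enumerate}
\item[(i)] If $n/n_c\to\infty$, then $\pv\to0$ in probability.
\item[(ii)] If $n=O(n_c)$, then $\lim_{\alpha\downarrow0}\limsup\Pp(\pv\le\alpha)=0$, and $\liminf\Pp(\pv>\alpha)>0$ for every $\alpha<1$.
\end{enumerate}
\end{theorem}

We say that the network is \emph{rejected} in case (i) and that it \emph{survives} in case (ii). The proof is in the Appendix, and the reason for the exponents is as follows. The correction in \eqref{eq:p} contributes order $1/z$ to $D_z$. The finite size contributes order $\sqrt{z/N}$, multiplied by a logarithm if it moves a net mass, because the fit matches the mean of $\log x$. At criticality the two balance at $z\asymp N^{1/3}(\log N)^{-2/3}$, and the misfit there exceeds the sampling noise when $n\gg z^{5/2}$.

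\begin{corollary}\label{cor}
For equal-weight networks with bounded $\theta$, and $n\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] If $n=O(N^{5/6}(\log N)^{-5/3})$, every network survives.
\item[(b)] If $n\gg N^{5/6}(\log N)^{-5/3}$, the critical network is rejected.
\item[(c)] There are sequences $\theta_N^-<0<\theta_N^+$, bounded and bounded away from zero, whose networks survive whenever $n=O(N^{5/6})$.
\item[(d)] If $n\gg N^{5/6}$, every network is rejected.
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:llt}, the continuous functions $\kappa_N$ converge locally uniformly to
\[
\kappa(\theta)=\int_0^b\frac{\phi_\theta(y)-1}{\sqrt{4\pi y^3}}\,dy,\qquad\text{and}\qquad
\kappa(0)=\frac1{\sqrt{\pi b}}-\sqrt{\frac{2}{\pi(e^{2b}-1)}}>0 .
\]
This gives (a), (b) and (d). We have $\phi_\theta(y)\le e^{y/2}$, and $\phi_\theta(y)\to0$ as $|\theta|\to\infty$ for $y>0$. Fatou's lemma gives $\kappa(\theta)\to-\infty$. Thus $\kappa_N$ has zeros $\theta_N^\pm$ as required in (c).
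\end{proof}

\section*{A universal marker of criticality}

We return to general networks. Record a fixed set $\cR$ of $m$ neurones, and let $Y$ be the number of their firings during an avalanche. From $n$ avalanches, none discarded, form $\widehat U$ as in \eqref{eq:marker}, together with
\[
\hat\sigma^2=\sum_{i=1}^n\bigg[\frac{Y_i}{B_1}-\frac{2}{B_2}\binom{Y_i}2+\frac1{B_3}\binom{Y_i}3\bigg]^2 .
\]
Avalanches that miss $\cR$ contribute to neither statistic, so their number need not be known. Define positive functions $M_j$ recursively by
\begin{equation}\label{eq:M}
M_j(\theta)=\int_0^\infty d_j(\theta-t)\,e^{\theta t-t^2/2}\,dt,\qquad d_1=1,\qquad d_j=\sum_{l=1}^{j-1}M_lM_{j-l}\quad(j\ge2),
\end{equation}
and let $U=M_1M_3/M_2^2$.

\begin{theorem}\label{thm:marker}
\begin{enumerate}
\item[(i)] $U'<0$ everywhere, $U(-\infty)=2$, $U(+\infty)=1$, and
\[
U(0)=\frac12+\frac{\pi^2}{24\log^22}=1.3559\ldots
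\]
\item[(ii)] Assume (A1)--(A3) and $n/\sqrt N\to\infty$. For any recorded set with $1\le m\le N$,
\[
\widehat U=U(\theta)+O_P\big(N^{1/4}n^{-1/2}+N^{-1/2}\big).
\]
\item[(iii)] If in addition $n=o(N^{3/2})$, then $\hat\sigma\asymp N^{1/4}n^{-1/2}$ with probability tending to one, and $(\log\widehat U-\log U(\theta))/\hat\sigma$ converges in law to a standard normal variable.
\end{enumerate}
\end{theorem}

Thus $U^{-1}(\widehat U)$ estimates $\theta$ with the error in (ii). In the range of (iii), the test that rejects criticality when $|\log\widehat U-\log U(0)|>1.96\,\hat\sigma$ has asymptotic level $5\%$. Its power tends to one when $|R_0-1|\gg N^{-1/4}n^{-1/2}$.

\begin{theorem}\label{thm:lower}
Take two networks satisfying (A1)--(A3), with the same $f$, proportional weight matrices, and positions $\theta$ and $\theta'$. Observe every transition of every neurone, with its time, during $n$ avalanches. The Kullback--Leibler divergence between the two laws is at most $Cn(\theta-\theta')^2/\sqrt N$.
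\end{theorem}

A bounded divergence excludes any test whose two error probabilities both tend to zero. Hence $n\gg\sqrt N$ is necessary for locating a network in the window, and the rate in Theorem~\ref{thm:marker}(ii) is optimal for $n=O(N^{3/2})$.

\subsection*{The function $U$}

\begin{proof}[Proof of Theorem~\ref{thm:marker}(i)]
Equation~\eqref{eq:M} can be written as $M_j(\theta)=e^{\theta^2/2}\int_{-\infty}^\theta d_j(t)e^{-t^2/2}dt$, so that
\begin{equation}\label{eq:ode}
M_j'=\theta M_j+d_j .
\end{equation}
By l'H\^opital's rule, $M_1\sim|\theta|^{-1}$, $M_2\sim|\theta|^{-3}$ and $M_3\sim2|\theta|^{-5}$ as $\theta\to-\infty$. Similarly $M_2\sim M_1^2/\theta$ and $M_3\sim M_1^3/\theta^2$ as $\theta\to+\infty$. This gives the two limits.

For monotonicity we use the following consequence of the integrating factor formula. If $y$ is bounded near $-\infty$, $\int_{-\infty}^0q=+\infty$, and $y'+qy$ has a constant strict sign, then $y$ has that sign. Put
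\[
V=M_1^3/M_2,\qquad y_1=3+2\theta M_1-V,\qquad y_2=U+2V-2UV .
\]
These are bounded near $-\infty$, where $V\to1$. By \eqref{eq:ode}, $V'=Vy_1/M_1$ and $U'=y_2/M_1$. First,
\[
y_1'+\frac V{M_1}y_1=2(\theta M_1)'=2M_1''>0,
\]
so $y_1>0$ and $V'>0$. Next,
\[
(U-1)'+\frac{2V-1}{M_1}(U-1)=\frac1{M_1},\qquad y_2'+\frac{2V-1}{M_1}y_2=-2V'(U-1).
\]
The first identity gives $U>1$. The second then gives $y_2<0$, that is, $U'<0$.

To find $U(0)$, let $J(s)=\int_0^\infty t^{s-1}e^{\theta t-t^2/2}dt$. Integration by parts gives $sJ(s)=J(s+2)-\theta J(s+1)$, and the right side equals 1 at $s=0$. Hence
\[
\Psi=\frac{J(s+1)}{J(s)}=\frac{sJ(s+1)}{J(s+2)-\theta J(s+1)}
\]
is analytic at $s=0$ and satisfies $\partial_\theta\Psi=\theta\Psi+s-\Psi^2$. Its Taylor coefficients, multiplied by $(-1)^{j-1}$, solve \eqref{eq:ode} and grow at most polynomially as $\theta\to-\infty$. Since the homogeneous solution is $e^{\theta^2/2}$, they equal $M_j$. At $\theta=0$,
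\[
\Psi=\sqrt2\,\frac{\Gamma(\frac{s+1}2)}{\Gamma(\frac s2)}=s\sqrt{\frac\pi2}\,\exp\Big(-s\log2+\frac{\pi^2s^2}{24}+O(s^3)\Big).
\]
Thus $M_2/M_1=\log2$ and $M_3/M_1=\frac12\log^22+\frac{\pi^2}{24}$.
\end{proof}

\subsection*{System size expansion of the moments}

Put $\eta=N^{-1/2}$, $\bar u=N^{-1}\sum_iu_i\asymp\eta$ and $\mu=\sqrt\xi\sum_{i\in\cR}v_i\asymp m$. To leading order, the details of the network and of the recording enter the moments only through $\theta$, $\bar u$ and $\mu$. The last two cancel in $\widehat U$.

\begin{proposition}\label{prop:mom}
Under (A1)--(A3), for each fixed $j\ge1$ and uniformly in $\cR$,
\[
\beta_j:=\E\binom Yj=\bar u\,\mu^j\big(M_j(\theta)+O(\eta)\big).
\]
\end{proposition}

\begin{proof}
We reduce the dynamics to the variable $X=\sum_iu_ia_i$ by the method of perturbed test functions~\cite{psv}. The jumps of $X$ have size $\asymp\eta$, the total jump rate is $\asymp X/\eta$, and $(Ka)_i\le C\eta X\le C$. We write $O^*(h)$ for a quantity bounded in absolute value by $Ce^{CX}h$ in every state. Let $\cL$ be the generator. For $h$ vanishing at the quiescent state, let $\cG h(a)=\E_a\int_0^\infty h(a_t)\,dt$. The chain is finite and is absorbed, so $\cG\cL h=-h$.

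\emph{Step 1: correctors.} Let $\lambda_i=(1-a_i)f((Ka)_i)$ be the firing rate of neurone $i$, and let $\ell_i=(Ka)_i-\lambda_i$. By (A1),
\begin{equation}\label{eq:loss}
\ell_i\ge a_i(Ka)_i,\qquad \ell_i=a_i(Ka)_i+(\gamma-1)(Ka)_i^2+O\big(a_i(Ka)_i^2+(Ka)_i^3\big).
\end{equation}
In particular $|\ell|:=\sum_i\ell_i\le CX^2$. With $\Lambda=K-R_0I$,
\[
\cL a=\Lambda a+(R_0-1)a-\ell,\qquad \cL X=(R_0-1)X-\textstyle\sum_iu_i\ell_i .
\]
The matrix $(u_iK_{ij}/(R_0u_j))$ has column sums 1, and its $r$th power has entries at least $c/N$. Doeblin's contraction therefore gives $\|e^{t\Lambda}-vu^{\mathsf T}\|_{1\to1}\le Ce^{-ct}$.

By a \emph{form} of degree $d\in\{1,2\}$ we mean a homogeneous polynomial $F$ of degree $d$ on $\mathbb R^N$ whose coefficients are $O(\eta^d)$. By the contraction,
\[
F^\sharp(a)=\int_0^\infty\big[F(e^{t\Lambda}a)-F(v)X^d\big]dt
\]
is again a form of degree $d$, and $\nabla F^\sharp\cdot\Lambda a=F(v)X^d-F$. Its first derivatives are $O(\eta X^{d-1})$ and its second derivatives are $O(\eta^2)$. Hence
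\begin{equation}\label{eq:corr}
\cL F^\sharp=F(v)X^d-F+O\big(\eta X+\eta X^d+\eta X^{d-1}|\ell|\big).
\end{equation}

\emph{Step 2: a priori bounds.} Let $A=m^{-1}\sum_{i\in\cR}a_i\le1$. We claim that
\begin{equation}\label{eq:apriori}
\cG[O^*(\eta X)]=O^*(X),\qquad \cG[O^*(A)]=O^*(X+A).
\end{equation}
The form $F_0=\sum_ia_i(Ka)_i$ satisfies $F_0\le|\ell|$ and $F_0(v)\ge c$. Put $\widetilde X=X-\delta\eta F_0^\sharp$ with $\delta>0$ small and fixed. Then $X/2\le\widetilde X\le2X$, and the jumps of $\widetilde X$ have size $\asymp\eta$. By \eqref{eq:corr} and $\eta X\le C$,
\[
\cL\widetilde X\le C\eta X-(c-C\delta)\eta|\ell|-\delta(c-C\eta)\eta X^2\le\eta X(C-c'X).
\]
For fixed $k,D\ge1$ and large $N$, Taylor's formula now gives
\[
\cL e^{k\widetilde X}\le\eta Xe^{k\widetilde X}(Ck^2-c'kX),\qquad
\cL(1-e^{-D\widetilde X})\le\eta Xe^{-D\widetilde X}(CD-cD^2).
\]
Choose $D$ so that the last bracket is negative. For a sufficiently large constant $D'$, the function $h=e^{k\widetilde X}-1+D'(1-e^{-D\widetilde X})$ then satisfies $\cL h\le-\eta Xe^{k\widetilde X}$. So $\cG[\eta Xe^{k\widetilde X}]\le h=O^*(X)$, which is the first bound.

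Each active recorded neurone recovers at rate 1, each quiescent one fires at rate $O(\eta X)$, and $\cL e^{kX}=O^*(\eta X)$. Hence $\cL(Ae^{kX})\le-\frac12Ae^{kX}+O^*(\eta X)$. Applying $\cG$ gives the second bound.

\emph{Step 3: averaging.} Let $\cC$ be the class of smooth functions on $[0,\infty)$ that grow at most exponentially, as does each derivative. For $g\in\cC$ we have $\cL g(X)=O^*(\eta X)$. The jumps of $g(X)$ and of $F^\sharp$ are both $O^*(\eta)$, so \eqref{eq:corr} gives
\[
\cL\big(g(X)F^\sharp\big)=g(X)\big(F(v)X^d-F\big)+O^*(\eta X).
\]
Applying $\eta\cG$ and using \eqref{eq:apriori},
\begin{equation}\label{eq:avg}
\cG[\eta g(X)F]=F(v)\,\cG[\eta g(X)X^d]+O^*(\eta X).
\end{equation}
The equation $G''+(\theta-x)G'=-g$ with $G(0)=0$ has a unique solution $G=\cK g$ in $\cC$, given by $G'(x)=\int_0^\infty g(x+t)e^{(\theta-x)t-t^2/2}dt$. Its bounds are uniform for bounded $\theta$. Taylor's formula and \eqref{eq:loss} give
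\[
\cL G(X)=\big((R_0-1)X-\eta F_1\big)G'(X)+\eta F_2G''(X)+O^*(\eta^2X),
\]
where the forms $F_1$ and $F_2$, of degrees 2 and 1, are defined by
\[
\eta F_1=\sum_iu_i\big[a_i(Ka)_i+(\gamma-1)(Ka)_i^2\big],\qquad \eta F_2=\frac12\sum_iu_i^2\big[(Ka)_i+a_i\big].
\]
By \eqref{eq:theta}, both $\eta F_1(v)$ and $\eta F_2(v)$ equal $\xi^{-1/2}(1+O(\eta))$. Applying $\cG$ and \eqref{eq:avg} yields $G(X)=\cG[\xi^{-1/2}Xg(X)]+O^*(\eta X)$. By \eqref{eq:avg} once more, every form $F$ of degree 1 satisfies
\begin{equation}\label{eq:green}
\cG[\xi^{-1/2}g(X)F]=F(v)\,(\cK g)(X)+O^*(\eta X).
\end{equation}

\emph{Step 4: the moments.} Let $h_j(a)$ be the $j$th binomial moment of the number of future firings in $\cR$, starting from $a$. Decomposing according to the first of the $j$ chosen firings,
\[
h_0=1,\qquad h_j=\cG\Big[\sum_{i\in\cR}\lambda_i(a)\,h_{j-1}(a+e_i)\Big],
\]
where $e_i$ is the $i$th unit vector. Let $g_0=1$ and $g_j=\cK g_{j-1}$. We show by induction that
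\begin{equation}\label{eq:ind}
h_j=\mu^j\big[g_j(X)+O^*(\eta X+\eta A)\big].
\end{equation}
The case $j-1$ gives $h_{j-1}(a+e_i)=\mu^{j-1}[g_{j-1}(X)+O^*(\eta)]$. Define a form $F$ of degree 1 by $\sum_{i\in\cR}(Ka)_i=\mu\xi^{-1/2}F(a)$, and note that $F(v)=R_0$. By \eqref{eq:loss},
\[
\sum_{i\in\cR}\lambda_i\,h_{j-1}(a+e_i)=\mu^j\big[\xi^{-1/2}g_{j-1}(X)F+O^*(\eta^2X+\eta A)\big].
\]
Now \eqref{eq:green} and \eqref{eq:apriori} give \eqref{eq:ind}.

Start from a uniformly chosen neurone $i$. Then $X=u_i$ and $\E A=1/N$, so the mean of $h_j$ is $\mu^j(\bar u\,g_j'(0)+O(\eta^2))$. Counting the initial firing adds $N^{-1}\sum_{i\in\cR}h_{j-1}(e_i)=O(\mu^j\eta^2)$.

It remains to identify $g_j'(0)$. By \eqref{eq:ode}, the formal power series
\[
H(x)=\exp\Big(\sum_{j\ge1}s^j\int_0^xM_j(\theta-t)\,dt\Big)
\]
satisfies $H''+(\theta-x)H'=-sH$ and $H(0)=1$. Its coefficients lie in $\cC$, so they are the $g_j$. Thus $g_j'(0)=M_j(\theta)$.
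\end{proof}

\subsection*{Optimality and sampling error}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The two networks have the same $u$, $v$ and $\xi$, and the same recovery rates. The function $f(s)/s$ is positive and continuously differentiable on $[0,\infty)$. Their firing rates therefore vanish together, and otherwise satisfy $\lambda_i'/\lambda_i=1+O(\eta|\theta'-\theta|)$. For one avalanche the divergence is
\[
\E\int_0^\infty\sum_i\lambda_i\Big(\frac{\lambda_i'}{\lambda_i}-1-\log\frac{\lambda_i'}{\lambda_i}\Big)dt\le C\eta^2(\theta'-\theta)^2\,\E S .
\]
Proposition~\ref{prop:mom} with $m=N$ gives $\E S\le C/\eta$. Divergences add over independent avalanches.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marker}(ii) and (iii)]
A product $\binom Y{j_1}\cdots\binom Y{j_k}$ is a fixed linear combination of the $\binom Yl$ with $1\le l\le j_1+\dots+j_k$. Since $\mu\ge c$, Proposition~\ref{prop:mom} shows that the variables $T_j=\binom Yj/\beta_j$ satisfy
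\begin{equation}\label{eq:T}
\E[T_{j_1}\cdots T_{j_k}]\le C\eta^{1-k}.
\end{equation}
By Chebyshev's inequality, $B_j=n\beta_j(1+O_P((n\eta)^{-1/2}))$. As $\beta_1\beta_3/\beta_2^2=U(\theta)+O(\eta)$, this proves (ii). With $\zeta=T_1-2T_2+T_3$, which has mean zero, it also gives
\begin{equation}\label{eq:lin}
\log\widehat U-\log U(\theta)=\frac1n\sum_{i=1}^n\zeta_i+O_P\Big(\frac1{n\eta}+\eta\Big).
\end{equation}

We claim that $\E\zeta^2\asymp1/\eta$. The upper bound is \eqref{eq:T}. For the lower bound, rescale the weights to move $\theta$ to $\theta+t$, where $t>0$ is small and fixed, enlarging $C_0$ if necessary. Write $\E'$ for the new expectation, and keep $\zeta$ as the same function of $Y$. Proposition~\ref{prop:mom} gives
\[
\E'\zeta=t\,U'(\theta)/U(\theta)+O(t^2+\eta),\qquad \E'\zeta^2=\E\zeta^2+O\big((t+\eta)/\eta\big).
\]
The squared Hellinger distance is at most the divergence, which is $O(\eta t^2)$ by Theorem~\ref{thm:lower}. The Cauchy--Schwarz inequality therefore gives
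\[
(\E'\zeta-\E\zeta)^2\le C\eta t^2(\E\zeta^2+\E'\zeta^2).
\]
Since $U'<0$, it follows that $c\le C\eta\,\E\zeta^2+Ct$ for large $N$, with $c,C$ independent of $t$. Taking $t$ small proves the claim.

By \eqref{eq:T}, $\E\zeta^4/(n(\E\zeta^2)^2)\le C/(n\eta)\to0$. Lyapunov's theorem applies to the average in \eqref{eq:lin}, whose standard deviation is $\asymp(n\eta)^{-1/2}$. The remainder is of smaller order when $n\eta^3\to0$. Finally, \eqref{eq:T} shows that the sample mean of each $T_jT_l$ is $\E[T_jT_l]+o_P(1/\eta)$. Together with $B_j/(n\beta_j)\to1$, this gives $\hat\sigma^2=(1+o_P(1))\E\zeta^2/n$.
\end{proof}

\section*{Discussion}

Taylor and colleagues warned that failing a power law test does not rule out criticality. Corollary~\ref{cor} shows that, in their model, the difficulty cannot be removed by a good choice of sample size. Whenever the critical network survives the test, so does every network in the window. There is also a range of sample sizes in which the critical network is rejected and some non-critical ones survive.

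The position in the window is instead read from the largest avalanches, whose departure from a power law is what defeats the test. In such an avalanche each neurone fires a number of times of order one, which is why a single neurone suffices. For $m=1$, Proposition~\ref{prop:mom} and the bounds $(\E Y)^2/\E Y^2\le\Pp(Y\ge1)\le\E Y$ show that the neurone takes part in order $n/\sqrt N$ avalanches. The sampling error of $\widehat U$ is of the order of the inverse square root of this number. The number of \emph{visible} avalanches needed for a given accuracy in $\theta$ therefore does not grow with $N$.

\subsection*{Range of validity}

The results are asymptotic. We have not evaluated the constants, and we make no numerical prediction for $N=800$. The marker estimates $\theta$; converting a non-zero $\theta$ into a value of $R_0$ requires $\xi$. We prove nothing outside the scaling window, where the marker should be combined with a coarser estimate of $R_0$.

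\subsection*{Connectivity and inhibition}

Assumption (A2) permits modular and distance-dependent wiring, provided that each neurone contacts a positive fraction of the network and that activity mixes within a bounded number of steps. Sparse networks, inhibition, and activation functions that rise above their tangent at zero are not covered.

\subsection*{Absence of drive}

We have assumed that avalanches do not overlap and that each recorded spike is assigned to the correct one. The effect on $\widehat U$ of external input, and of defining avalanches by time bins, remains open.

\section*{Appendix -- Proof of Theorem~\ref{thm:test}}

Write $\bar Z(x)=\E Z(x)=nc_N\sum_{x\le j\le L}p(j)\Phi_N(j)$. By Proposition~\ref{prop:llt}, $c_N\to1$ and the summands are $\asymp j^{-3/2}$. Let
\[
G_0(x)=nc_N\sum_{x\le j\le L}\frac1{\sqrt{4\pi j^3}},\qquad
\|G\|_z=\frac{\sqrt z}n\Big(\sup_{x\ge z}|G(x)|+\Big|\int_z^\infty G(x)\frac{dx}x\Big|\Big).
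\]
We define $\tau_z(G)$ and $D_z(G)$ for any tail function $G$ in the same way as for $Z$. The likelihood equation says that the fitted law has the same mean of $\log(x/z)$ as $G$, namely $G(z)^{-1}\int_z^\infty G\,dx/x$. In particular,
\begin{equation}\label{eq:surr}
\|\widetilde Z-Z\|_z=\frac{\sqrt z}nZ(\hat z)\widehat D\qquad(z\le\hat z).
\end{equation}
Starred quantities refer to the synthetic sample.

\subsection*{The systematic error}

Put $\Delta(z)=z^{-1}+\sqrt{z/N}\,\big(1+|\kappa_N|\log(N/z)\big)$. Part (b) below is a discrete, truncated version of the linearisation used in~\cite{drees}.

\begin{lemma}\label{lem:bias}
There is $\delta\in(0,1/e)$ such that the following hold for large $N$.
\begin{enumerate}
\item[(a)] If $z\le\delta N$ and $\|G-\bar Z\|_z,\|G'-\bar Z\|_z\le\delta$, then $|D_z(G)-D_z(G')|\le C\|G-G'\|_z$.
\item[(b)] Suppose that $z\to\infty$, $z/N\to0$ and $\|G-G_0\|_z\to0$. Put $q=G_0(x)/G_0(z)$, $\psi=(G-G_0)/G_0(z)$ and $I=\frac12\int_z^\infty\psi\,dx/x$. Then $\tau_z(G)\to3/2$ and
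\[
D_z(G)=\sup_{x\ge z}\big|\psi(x)-q\psi(z)+(I-\psi(z))\,q\log q\big|+o(\|G-G_0\|_z).
\]
\item[(c)] For $z\le\delta N$, $\|\bar Z-G_0\|_z\le C\Delta(z)$ and $D_z(\bar Z)\asymp\Delta(z)$. For $\delta N\le z\le L/2$, the function $\bar Z/\bar Z(z)$ is at uniform distance at least $c$ on $[z,\infty)$ from every $Q_{z,\tau}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E(\tau)$ be the mean of $\log(x/z)$ under $Q_{z,\tau}$. Then $-E'(\tau)$ is the variance of $\log x$, and $|\partial_\tau Q_{z,\tau}|\le|E'(\tau)|^{1/2}$.

(a) For small $\delta$, the means of $\log(x/z)$ under $G$ and $G'$ lie in a fixed compact subset of $(0,\infty)$ and differ by $O(\|G-G'\|_z)$. Compare sums with integrals. Once $L/z$ is large, the fitted exponents lie in a fixed compact interval of $(1,\infty)$, on which $-E'\asymp1$ uniformly in $z$. The fitted laws thus differ by $O(\|G-G'\|_z)$, as do the normalised tails.

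(b) As Riemann sums, $Q_{z,\tau}(x)-(x/z)^{1-\tau}$ and $E(\tau)-1/(\tau-1)$ tend to zero together with their first two $\tau$-derivatives, uniformly in $x\ge z$ and in $\tau$ near $3/2$. The likelihood equation reads $E(\tau_z)=(E(3/2)+2I)/(1+\psi(z))$. Up to errors $o(\|G-G_0\|_z)$, we obtain
\[
\tau_z-\tfrac32=-\tfrac12(I-\psi(z)),\qquad Q_{z,\tau_z}=q-(I-\psi(z))\,q\log q,\qquad \frac{G}{G(z)}=q+\psi-q\psi(z).
\]

(c) Passing to subsequences, we may assume that $\theta$ converges and that one of three cases holds.

If $z$ is fixed, then $D_z(\bar Z)\to0$ would make $p$ an exact power law beyond $z$, contrary to \eqref{eq:p}.

If $z/N\to y_0>0$, the rescaled size law on $[z,L]$ converges to a density proportional to $y^{-3/2}\phi_\theta(y)$ on $[y_0,b]$. Every limit of rescaled laws $Q_{z,\tau}$ is a power law or a point mass. By Proposition~\ref{prop:llt} the distance stays positive. In both cases so far, the upper bounds are immediate.

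Suppose finally that $z\to\infty$ and $z/N\to0$. Take $G=\bar Z$ in (b), and write $\psi=\psi_1+\psi_2$ and $I=I_1+I_2$. The first part comes from $p(j)-(4\pi j^3)^{-1/2}$ and the second from $p(j)(\Phi_N(j)-1)$. By \eqref{eq:p},
\begin{equation}\label{eq:psi1}
\psi_1=\frac{q^3}{8z}+o(1/z),\qquad I_1=\frac1{24z}+o(1/z).
\end{equation}
For the second part, use $p(j)|\Phi_N(j)-1|\le Cj^{-1/2}/N$ and $\log(j/z)=\log(N/z)+\log(j/N)$. This gives
\begin{equation}\label{eq:psi2}
\sup|\psi_2|\le C\sqrt{z/N},\qquad I_2=\big(\tfrac12+o(1)\big)\sqrt{\pi z/N}\,\big(\kappa_N\log(N/z)+O(1)\big).
\end{equation}
The upper bounds follow. The expression inside the supremum in (b) is
\[
\frac{q^3-q-\frac23q\log q}{8z}+I_2\,q\log q+O(\sqrt{z/N})+o(\Delta(z)).
\]
The two functions of $q$ are linearly independent, and the values of $q$ become dense in $[0,1]$. Hence $D_z(\bar Z)\ge c\Delta(z)-C\sqrt{z/N}$. At $x=yN$, on the other hand, $q\to0$ and the expression is
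\[
\frac12\sqrt{z/N}\int_y^b t^{-3/2}(\phi_\theta(t)-1)\,dt+o(\Delta(z)).
\]
The integral is non-zero for some $y\in(0,b)$, so $D_z(\bar Z)\ge c\sqrt{z/N}-o(\Delta(z))$. A suitable convex combination of the two lower bounds gives $D_z(\bar Z)\ge c\Delta(z)$.
\end{proof}

\subsection*{The sampling error}

Consider $n$ independent, identically distributed sizes with counting function $Z$ and $\E Z=G$. For any $k>0$ they can be realised so that $Z=G+\sqrt k\,W_n(G/k)$. Here
\[
W_n(s)=k^{-1/2}\big(\#\{i:\omega_i\le ks/n\}-ks\big)\quad(s\le n/k),
\]
the $\omega_i$ are independent and uniform on $[0,1]$, and $W_n(s)=0$ for $s>n/k$. Doob's inequality gives $\E\sup_{s\le t}|W_n(s)|\le C\sqrt t$. Summing over dyadic $t$, the variable
\[
\Xi=\sup_{s>0}|W_n(s)|/w(s),\qquad w(s)=s^{1/4}+s^{3/4},
\]
satisfies $\E\Xi\le C$. If $k\to\infty$ and $k/n\to0$, then $W_n$ converges in law to a Brownian motion $W$ on compact intervals. The same dyadic bound upgrades this to convergence of $W_n/w$ to $W/w$ in the uniform norm.

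Suppose that $k\asymp n/\sqrt{z'}$ and
\begin{equation}\label{eq:env}
G(x)\le Ck\max\{(z'/x)^{1/2},(z'/x)^{1/3}\}.
\end{equation}
Integrating the bound $|Z-G|\le\Xi\sqrt k\,w(G/k)$ gives
\begin{equation}\label{eq:noise}
\|Z-G\|_z\le C\,\Xi\,k^{-1/2}\max\{1,(z/z')^{3/8}\}
\end{equation}
for $z\le z'$, and for all $z$ when $G=\bar Z$.

The next lemma says that a short tail is unlikely to be fitted very well. We call $G$ \emph{diffuse up to $H$} if $G(x)-G(x+1)=o(1+G(x+1))$, uniformly over the $x$ with $G(x+1)\le H$.

\begin{lemma}\label{lem:anti}
Let $d\to0$, $H\to\infty$ and $H=o(n)$, and let $G$ be diffuse up to $H$. The probability that some candidate $z$ has $Z(z)\le H$ and $D_z(Z)\le d$ is at most $Cd\sqrt H+o(1)$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Two power laws have a monotone ratio of masses, and so a monotone ratio of tails. We use this to show that two values of a fitted tail nearly determine a third.

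Let $1\le h\le H/4$. Choose $x_1<x_2<x_3$ with $0\le G(x_i)-(4-i)h\le h/2$. Except with probability $C/h$,
\[
Z(x_1)<4h,\qquad Z(x_3)\ge h/2,\qquad Z(x_1)-Z(x_3)\ge h .
\]
Suppose that a candidate has $4h\le Z(z)\le8h$ and $D_z(Z)\le d$. Then $z<x_1$, and a multiple of a power law tail lies within $8hd$ of $Z$ at all three points. Any two such multiples within $8hd$ of $Z$ at $x_1$ and $x_3$ have ratio $1+O(d)$ there, and hence also at $x_2$. So $Z(x_2)$ lies in an interval of length $Chd$ determined by $Z(x_1)$ and $Z(x_3)$.

Given these two values, $Z(x_2)-Z(x_3)$ is binomial with at least $h$ trials and success probability in $[1/4,3/4]$. Each of its values has probability at most $Ch^{-1/2}$. Such a candidate therefore exists with probability at most $C(d\sqrt h+h^{-1/2})$. Summing over $h=2^jh_0$ gives $C(d\sqrt H+h_0^{-1/2})$ for the candidates with $4h_0\le Z(z)\le H$.

For the remaining candidates, note that the two largest observations differ by at least 2 with probability tending to one. Indeed, in any region where $G$ is bounded, the expected number of equal or adjacent pairs is $o(1)$. There is then an empty site between any candidate and the largest observation. The fitted masses are monotone and are within $2D_z(Z)$ of the empirical ones, so $D_z(Z)\ge1/(4Z(z))$. This exceeds $d$ when $Z(z)\le4h_0$ and $N$ is large. Let $N\to\infty$ and then $h_0\to\infty$.
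\end{proof}

\subsection*{Rejection}

Let $z_c=\lceil n_c^{2/5}\rceil$, so that $z_c=N^{1/3+o(1)}$. Since $\kappa_N$ is bounded,
\[
\Delta(z_c)\asymp1/z_c,\qquad \Delta(z)\ge cz_c^{-1}\max\{z_c/z,(z/z_c)^{2/5}\}\quad(z\le\delta N).
\]
Assume $n/n_c\to\infty$, and take $z'=z_c$ and $k=n/\sqrt{z_c}$. Then $k^{-1/2}=o(1/z_c)$. By \eqref{eq:noise}, $\|Z-\bar Z\|_z$ is $o_P(\Delta(z))$ uniformly for $z\le\delta N$, and $o_P(1)$ uniformly for $z\le L/2$.

By Lemma~\ref{lem:bias}, with probability tending to one, $D_z(Z)\asymp\Delta(z)$ for all $z\le\delta N$ and $D_z(Z)\ge c$ for all larger candidates. Moreover $z_c$ is a candidate, because $nz_c^{-3/2}\to\infty$. Consequently
\[
\hat z\asymp z_c,\qquad \widehat D\ge c/z_c,\qquad Z(\hat z)\asymp k,\qquad \hat\tau\to3/2 .
\]
Thus $\widetilde Z$ satisfies \eqref{eq:env} with $z'=\hat z$, and $\hat z$ is a candidate in the synthetic sample with probability tending to one. Since $D_{\hat z}(\widetilde Z)=0$, Lemma~\ref{lem:bias}(a), \eqref{eq:surr} and \eqref{eq:noise} give
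\[
\widehat D^*\le D_{\hat z}(Z^*)=O_P(k^{-1/2})=o_P(\widehat D).
\]
This proves (i).

\subsection*{Survival}

Now assume $n=O(n_c)$. Put $z_0=\lceil n^{2/5}\rceil$ and $k=z_0^2\asymp n/\sqrt{z_0}$. Then $z_0=O(z_c)$, so
\begin{equation}\label{eq:small}
\sqrt{z_0/N}\,(1+|\kappa_N|\log N)\le C/z_0,\qquad k=O(N^{2/3}).
\end{equation}
The function $\bar Z$ is diffuse up to any fixed multiple of $k$. Indeed, its mass at $x$ is $O(\bar Z(x+1)/x)$ for $x\le L/2$, and $O(k/L)=o(1)$ for $x>L/2$.

\emph{Step 1: the selected range.} With probability tending to one, $z_0$ is a candidate. Lemma~\ref{lem:bias}, \eqref{eq:noise} and \eqref{eq:small} give $\widehat D=O_P(1/z_0)$, and $D_z(Z)\ge c/z-C\Xi/z_0$ for $z\le z_0$. For fixed $d$, the candidates $z\ge dz_0$ have $Z(z)\le Ck/\sqrt d$ with probability tending to one, and Lemma~\ref{lem:anti} applies to them. It follows that the events
\[
\mathcal A_d=\{\widehat D\le d/z_0,\quad z_0/d\le\hat z\le dz_0,\quad \Xi\le d\}
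\]
satisfy $\lim_{d\to\infty}\liminf\Pp(\mathcal A_d)=1$.

On $\mathcal A_d$ we have $\hat\tau\to3/2$, and $Z/\bar Z\to1$ uniformly on $[1,\hat z]$. So $\widetilde Z$ satisfies \eqref{eq:env} with $z'=z_0$. It is also diffuse up to any fixed multiple of $k$. Above $\hat z$ the reason is the same as for $\bar Z$, and below $\hat z$ the relevant masses are $O(\sqrt k)$ while $\widetilde Z\ge Z(\hat z)\asymp k$.

\emph{Step 2: the p-value is bounded below on $\mathcal A_d$.} Fix data in $\mathcal A_d$. Constants may now depend on $d$. We tilt the synthetic law slightly so that a poor fit becomes likely.

For a small constant $t$, choose $\hat z<x_1<x_2<x_3$ with $\widetilde Z(x_i)\sim(4-i)tk$. Then $x_3/x_1\le C$. For a large constant $T\ge d$, move mass $T\sqrt k$ of $\widetilde Z$ from $[x_1,x_2)$ to $[x_2,x_3)$, proportionally within each interval, and call the result $Z^\dagger$. Each mass changes by a factor $1+o(1)$, so $Z^\dagger$ is diffuse and satisfies \eqref{eq:env}. Draw the synthetic sample from $Z^\dagger/n$, and divide its candidates into three groups.
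\begin{itemize}
\item Those with $Z^*(z)\le4tk$ all have $D_z(Z^*)>d/z_0$ with probability at least $9/10$, by Lemma~\ref{lem:anti}, if $t$ is small. This choice of $t$ does not depend on $T$.
\item For $z\le z_0/T$ we have $\|Z^\dagger-\widetilde Z\|_z\le C\sqrt T/z_0$. Lemma~\ref{lem:bias}, \eqref{eq:surr} and \eqref{eq:noise} give $z_0D_z(Z^*)\ge cT-C\sqrt T-C\Xi^*$.
\item With probability tending to one, the other candidates have $z<x_1$ and $Z^*(z)\le C\sqrt T\,k$. Suppose one of them has $D_z(Z^*)\le d/z_0$. Its fitted tail is then within $C(\sqrt T+\Xi^*)\sqrt k$ of $Z^\dagger$ at $x_1,x_2,x_3$. Since $Z^\dagger=\widetilde Z$ at $x_1$ and $x_3$, the monotone ratio property puts it within $C(\sqrt T+\Xi^*)\sqrt k$ of $\widetilde Z$ at $x_2$ too. But $Z^\dagger(x_2)-\widetilde Z(x_2)=T\sqrt k$, so $T\le C(\sqrt T+\Xi^*)$.
\end{itemize}
Since $\E\Xi^*\le C$, for large $T$ the event $\widehat D^*>d/z_0$ has tilted probability at least $1/2$. The chi-squared divergence of $Z^\dagger/n$ from $\widetilde Z/n$ is at most $CT^2/(tn)$. The likelihood ratio of the whole sample thus has second moment at most $e^{CT^2/t}$, and the Cauchy--Schwarz inequality gives $\pv\ge\frac14e^{-CT^2/t}$. This proves the first assertion of (ii).

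\emph{Step 3: the p-value can be close to one.} Fix a small $\varepsilon>0$. Put $z_1=\lceil\varepsilon z_0\rceil$ and $k_1=G_0(z_1)$, and use $k_1$ in the definition of $W_n$. The constants $c,C$ below do not depend on $\varepsilon$. We have $\sqrt{k_1}/(8z_1)\to\chi:=\pi^{-1/4}\varepsilon^{-5/4}/8$. Let $g(s)=-\chi\min(s,2)^3$, and let $\mathcal B$ be the event that $\sup|W_n-g|/w<\varepsilon^{1/4}$.

The function $g$ lies in the Cameron--Martin space, so $\liminf\Pp(\mathcal B)>0$. Choose $d$ so large that $\liminf\Pp(\mathcal B\cap\mathcal A_d)>0$. Fix data in this event for which $z_1$ is a candidate, as it is with probability tending to one.

Apply Lemma~\ref{lem:bias}(b) to $Z$ at $z_1$. The noise cancels the terms \eqref{eq:psi1} up to $O(\varepsilon^{1/4}k_1^{-1/2})$. By \eqref{eq:small}, the terms \eqref{eq:psi2} are also $O(\varepsilon^{1/4}k_1^{-1/2})$. Hence, for large $N$,
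\[
\widehat D\le C\varepsilon^{1/4}k_1^{-1/2}\le C\varepsilon^{3/2}/z_1 .
\]
On $\mathcal B$ we also have $\sup|W_n|/w\le C\chi$, so $D_z(Z)\ge c/z-C/z_1$ for $z\le z_1$. There is therefore a constant $C_1$ such that $D_z(Z)\ge1/z_1$ for $z\le z_1/C_1$. In particular $\hat z>z_1/C_1$.

For large $N$, $\widetilde Z$ satisfies \eqref{eq:env} with $z'=z_1$, $k=k_1$ and a constant independent of $\varepsilon$ and $d$. For $z\le z_1/C_1$ we obtain
\[
D_z(Z^*)\ge1/z_1-C\widehat D-C\,\Xi^*k_1^{-1/2},
\]
which exceeds $\widehat D$ except with probability $O(\varepsilon^{5/4})+o(1)$. The other candidates have $Z^*(z)\le Ck_1$ with probability tending to one. By Lemma~\ref{lem:anti}, they all have $D_z(Z^*)>\widehat D$ except with probability $C\varepsilon^{1/4}+o(1)$. Thus $\pv\ge1-C\varepsilon^{1/4}-o(1)$ on an event whose probability is bounded away from zero. Taking $\varepsilon$ small completes the proof. \qed

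\end{document}
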